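\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bT}{\boldsymbol{\theta}}
\newcommand{\hT}{\hat{\boldsymbol{\theta}}}
\newcommand{\hnu}{\hat{\boldsymbol{\nu}}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eg}{\varepsilon_\gamma}
\newcommand{\es}{\varepsilon_{\mathrm{stat}}}
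\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{Distributed Sparse Regression via Penalization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on an undirected graph each hold part of a sample from a sparse linear
model. They estimate its parameter by minimizing their LASSO objectives
together with a quadratic penalty on disagreement. Ji, Scutari, Sun and
Honnappa proved that this estimator attains the centralized rate
$\mathcal O(s\log d/N)$, and that the distributed proximal gradient method
approaches it linearly, up to a tolerance below the statistical error. We give
a short proof of both statements. First, the network is removed from the
analysis by two inequalities that hold in every direction. They bound the
estimation error and the $\ell_1$-norm of each local estimate in one
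computation. Second, the same inequalities show that the objective grows
quadratically, up to a fixed tolerance, on the whole feasible set, so that
every iteration contracts. No restricted set of directions and no division of
the iterations into epochs is needed. The proof also allows a larger penalty
parameter and removes a $\log\log$ term from the iteration count.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $m\ge2$ agents at the vertices of a connected undirected graph, who
exchange messages along its edges. Agent $i$ observes $X_i\in\real^{n\times d}$
and
\begin{equation}\label{eq:model}
y_i=X_i\theta^*+w_i ,
\end{equation}
where $w_i\in\real^n$ is noise and $\theta^*\in\real^d$ has $s\ge1$ nonzero
entries. The dimension $d$ may exceed the total sample size $N=nm$, and $n$ may
be far too small for any agent to estimate $\theta^*$ alone.

Each agent keeps its own estimate $\theta_i$, and disagreement between
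neighbors is penalized. With $\bT=(\theta_1,\dots,\theta_m)\in\real^{md}$, the
estimator is
\begin{equation}\label{eq:problem}
\begin{gathered}
\hT\in\argmin_{\bT\in\real^{md}}G(\bT),\qquad
G(\bT)\triangleq L_\gamma(\bT)+\frac\lambda m\|\bT\|_1,\\
L_\gamma(\bT)\triangleq\frac1{2N}\sum_{i=1}^m\|y_i-X_i\theta_i\|^2
+\frac1{2m\gamma}\,\bT^\top V\bT .
\end{gathered}
\end{equation}
Here $\lambda,\gamma>0$, and $V$ is a weighted Laplacian of the graph. A
proximal gradient step on \eqref{eq:problem} costs one round of communication.

The basic result on \eqref{eq:problem} is due to \citet{JSSH}, cited below as
JSSH. Its statistical half [JSSH, Theorem~7] says that, for Gaussian data and
small enough $\gamma$, the squared error averaged over the agents is
$\mathcal O(s\log d/N)$, with no condition on $n$. Its computational half
[JSSH, Theorems~10 and~13] says that the proximal gradient iterates approach
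$\hT$ linearly, up to a tolerance of smaller order when $s\log d/N\to0$. The
purpose of this paper is to prove both halves simply.

\subsection{Challenges}

The only proof known to us is the original one, which occupies eleven
appendices. Its length has two main sources.
{\bf Statistics:} The average of the agents' errors need not lie in the usual
LASSO cone. JSSH enlarge the cone by a function of the disagreement, introduce
a restricted eigenvalue condition on the enlarged set, and carry that function
through the later estimates. A further argument shows that $\hT$ satisfies the
$\ell_1$ constraints used by the algorithm.
{\bf Optimization:} The tolerance in their descent inequality depends on the
current optimality gap. They therefore apply it over a sequence of epochs with
decreasing tolerances, by a recursion taken from \citet[Theorem~2]{ANW}, and
then convert objective values into distances.

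\subsection{Major contributions}

\begin{itemize}
\item[\bf 1)] {\bf Statistical analysis without a cone:} We measure sparsity by
the largest $\ell_1$-norm held by any agent. In this norm,
\eqref{eq:problem} satisfies the curvature inequality and the basic inequality
of an ordinary LASSO, in all directions, up to one additive term
(Proposition~\ref{prop:two}). Combining them bounds the error of $\hT$ and
proves its feasibility at the same time (Theorem~\ref{thm:det}). For Gaussian
data we obtain [JSSH, Theorem~7], with $dm/s$ in place of $dm(\log m+1)$ in the
condition on $\gamma$ (Theorem~\ref{thm:gauss}).

\item[\bf 2)] {\bf Linear convergence without epochs:} The term that leads to
epochs has the form $\min\{a,b\}^2$, where $a$ is proportional to the
optimality gap and $b$ is at most the diameter of the feasible set. We bound it
by $ab$, which is linear in the gap and can be absorbed
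(Lemma~\ref{lem:growth}). A single recursion for the distance to $\hT$ follows
(Theorem~\ref{thm:conv}). It gives [JSSH, Theorem~10] with all its numerical
constants (Corollary~\ref{cor:det}) and [JSSH, Theorem~13]
(Corollary~\ref{cor:gauss}; Remark~\ref{rem:13} records two normalizations
implicit in that theorem).
\end{itemize}
No result of JSSH or of \citet{ANW} is used. Beyond textbook facts, the only
external input is Gordon's inequality, which is applied to the pooled design
and does not involve the network.

\subsection{Related works}

{\bf Statistical analysis:} The basic inequality with an $\ell_1$-norm kept on
its left side is standard for the LASSO \citep{BRT}. Restricted strong
convexity of Gaussian designs, and its derivation from the inequality of
\citet{Gordon}, are due to \citet{RWY}. We include a short derivation to fix
the constants.

\smallskip\noindent
{\bf Centralized optimization algorithms:} The side constraint on the
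iterates, and the bound on their $\ell_1$ error in terms of the optimality gap,
come from \citet{ANW}. \citet{LW} use a side constraint to make a squared
$\ell_1$ tolerance linear when bounding the error of stationary points. Our use
of $\min\{a,b\}^2\le ab$ applies that idea to the optimality gap. That
quadratic growth yields linear convergence is well known \citep{DL,NNG}, and for
short steps Lemma~\ref{lem:step} follows from \citet[Lemma~2.3]{BT}. General
error bounds also give short proofs of linear convergence for
$\ell_1$-regularized least squares \citep{KNS}, but they do not supply the
dependence on $d$, $N$ and the graph that is at issue here.

\smallskip\noindent
{\bf Distributed optimization algorithms:} We follow JSSH in splitting vectors
into an average and a disagreement, and in separating the two by Young's
inequality. The principle that a consensus penalty transfers curvature from the
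pooled loss to the stacked one appears earlier in \citet{EXTRA}.
High-dimensional guarantees with a better dependence on $d$ are known for other
methods: adapt-then-combine descent \citep{ATC}, DGD$^2$ \citep{DGD2} and
gradient tracking \citep{MSSC}.

\subsection{Notation and paper organization}

Sec.~\ref{sec:setup} lists the assumptions. Sec.~\ref{sec:stat} treats the
estimator and Sec.~\ref{sec:alg} the algorithm. The proofs are in
Appendices~\ref{app:det}--\ref{app:conv}. Appendix~\ref{app:cor} matches the
constants of JSSH. Appendix~\ref{app:RE} recovers their intermediate
Theorem~6, which our argument does not need.

\smallskip\noindent
{\bf Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\cS$ is the
support of $\theta^*$, and $\bT^*\triangleq1_m\otimes\theta^*$. For
$\bu=(u_1,\dots,u_m)$ and $\mathbf v$ in $\real^{md}$, let
\[
\langle\bu,\mathbf v\rangle\triangleq\frac1m\sum_{i=1}^mu_i^\top v_i,\qquad
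|\bu|^2\triangleq\frac1m\sum_{i=1}^m\|u_i\|^2,\qquad
\Omega(\bu)\triangleq\max_i\|u_i\|_1 .
\]
Gradients on $\real^{md}$ refer to this inner product. Put
$u_\av\triangleq\frac1m\sum_iu_i$ and $\bu_\perp\triangleq\bu-1_m\otimes u_\av$.
Each block of $\bu_\perp$ has Euclidean norm at most $\sqrt m\,|\bu_\perp|$, so
\begin{equation}\label{eq:norms}
|\bu|^2=\|u_\av\|^2+|\bu_\perp|^2,\qquad
\|u_\av\|_1\le\Omega(\bu)\le\|u_\av\|_1+\sqrt{dm}\,|\bu_\perp| .
\end{equation}

\section{Setup and Background}\label{sec:setup}

\subsection{Problem setting}

Let $\bX\in\real^{N\times d}$ and $\bw\in\real^N$ stack the $X_i$ and the
$w_i$. Define
\[
L_{\max}\triangleq\max_i\lmax(X_i^\top X_i/n),\qquad
z_i\triangleq X_i^\top w_i/n,\qquad \bz\triangleq(z_1,\dots,z_m),
\]
so that $z_\av=\bX^\top\bw/N$. The deterministic results require restricted
strong convexity (RSC) of the pooled design only.

\begin{assumption}[RSC]\label{as:rsc}
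There are $\mu,\tau>0$ with $\mu\ge128s\tau$ such that
\begin{equation}\label{eq:rsc}
\frac1N\|\bX v\|^2\ge\frac\mu2\|v\|^2-\frac\tau2\|v\|_1^2
\qquad\text{for all }v\in\real^d .
\end{equation}
\end{assumption}

The probabilistic results concern the following model.

\begin{assumption}[Gaussian data]\label{as:gauss}
We have $d\ge2$. The rows of $\bX$ are independent $\mathcal N(0,\Sigma)$
vectors with $\Sigma\succ0$, and $\bw\sim\mathcal N(0,\sigma^2I_N)$ is
independent of $\bX$.
\end{assumption}

In this model we write $\zeta_\Sigma\triangleq\max_j\Sigma_{jj}$,
$\kappa_\Sigma\triangleq\lmax(\Sigma)/\lmin(\Sigma)$ and
$\chi\triangleq\zeta_\Sigma\,s\log d/N$.

\subsection{Network setting}

The next assumption is in force throughout.

\begin{assumption}\label{as:net}
$V=(I_m-W)\otimes I_d$, where $W$ is symmetric and stochastic, its diagonal is
positive, and its off-diagonal entries are positive exactly on the edges.
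\end{assumption}

Since the graph is connected,
$\rho\triangleq\max\{|\lambda_2(W)|,|\lmin(W)|\}<1$, where $\lambda_2$ is the
second largest eigenvalue. Set
\[
A\triangleq\frac{1-\rho}\gamma,\qquad
\ell\triangleq L_{\max}+\frac{1-\lmin(W)}\gamma,\qquad\text{so that}\quad
A\le\ell\le L_{\max}+\frac{1+\rho}\gamma .
\]
The Hessian of $L_\gamma$ is
$H\triangleq\operatorname{diag}(X_i^\top X_i/n)+V/\gamma$, and
$0\preceq H\preceq\ell I$. Its quadratic form satisfies
\begin{equation}\label{eq:Q}
Q(\bu)\triangleq\langle\bu,H\bu\rangle
\ge\frac1N\sum_{i=1}^m\|X_iu_i\|^2+A|\bu_\perp|^2 .
\end{equation}
We have
$L_\gamma(\bT+\bu)=L_\gamma(\bT)+\langle\nabla L_\gamma(\bT),\bu\rangle+\frac12Q(\bu)$
and $\nabla L_\gamma(\bT^*)=-\bz$. Fix any solution $\hT$ of
\eqref{eq:problem}. Because $-\nabla L_\gamma(\hT)$ is a subgradient of the
$\ell_1$ term at $\hT$, the optimality gap obeys
\begin{equation}\label{eq:gap}
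\eta(\bT)\triangleq G(\bT)-G(\hT)\ge\tfrac12Q(\bT-\hT)
\qquad\text{for all }\bT .
\end{equation}

\section{Solution Analysis and Statistical Guarantees}\label{sec:stat}

Our aim is to bound
\[
r^2\triangleq|\hnu|^2=\frac1m\sum_{i=1}^m\|\hat\theta_i-\theta^*\|^2,
\qquad\text{where }\hnu\triangleq\hT-\bT^* .
\]
We first state two inequalities, then deduce a deterministic bound, and
finally check its hypotheses for Gaussian data.

\subsection{Two inequalities valid in all directions}

We tune the parameters so that
\begin{equation}\label{eq:tune}
\lambda\ge2\|z_\av\|_\infty,\qquad
A\ge2L_{\max}+\frac{\mu B^2}{\lambda^2s},\qquad
\text{where }B\triangleq|\bz|+\lambda\sqrt{dm}.
\end{equation}
Two lengths appear in the bounds: the centralized error scale $r_0$, and the
price $\eg$ of inexact consensus,
\[
r_0\triangleq\frac{\lambda\sqrt s}\mu,\qquad
\eg\triangleq\frac{B^2}{2A\lambda\sqrt s}.
\]
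Condition \eqref{eq:tune} gives $\eg\le r_0/2$. Since $dm\ge s$, it also gives
$A\ge2L_{\max}+\mu$.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{as:rsc} and \eqref{eq:tune}, every $\bu\in\real^{md}$
satisfies
\begin{align}
\mu|\bu|^2&\le3Q(\bu)+\tau\,\Omega(\bu)^2,\label{eq:I}\\
\tfrac14Q(\bu)+\tfrac\lambda2\Omega(\bu)
&\le G(\bT^*+\bu)-G(\bT^*)+2\lambda\sqrt s\,\big(|\bu|+\eg\big).\label{eq:II}
\end{align}
\end{proposition}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

From here on, the main argument does not refer to averages or disagreements.

\subsection{Error bounds and statistical consistency}

\begin{theorem}\label{thm:det}
Under Assumption~\ref{as:rsc} and \eqref{eq:tune}, every solution of
\eqref{eq:problem} satisfies
\[
\frac1m\sum_{i=1}^m\|\hat\theta_i-\theta^*\|^2\le150\,\frac{\lambda^2s}{\mu^2}
\qquad\text{and}\qquad
\max_i\|\hat\theta_i-\theta^*\|_1\le20\,\frac{\lambda s}\mu .
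\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

\begin{theorem}\label{thm:gauss}
Under Assumption~\ref{as:gauss}, let $t_0\ge2$ and suppose that
\begin{gather}
N\ge51200\,\frac{\zeta_\Sigma\,s\log d}{\lmin(\Sigma)},\qquad
\lambda\ge9\sigma\sqrt{\frac{\zeta_\Sigma t_0\log d}N},\label{eq:Nlam}\\
\gamma\le\frac{1-\rho}{8\lmax(\Sigma)(d+\log m)+3\lmin(\Sigma)\,dm/s}.
\label{eq:gam}
\end{gather}
With probability at least $1-5/d$, Assumption~\ref{as:rsc} and
\eqref{eq:tune} hold with
\begin{equation}\label{eq:mutau}
\mu=\lmin(\Sigma),\qquad \tau=400\,\zeta_\Sigma\log d/N .
\end{equation}
On this event, if $\lambda$ equals its lower bound, every solution of
\eqref{eq:problem} satisfies
\[
\frac1m\sum_{i=1}^m\|\hat\theta_i-\theta^*\|^2
\le12150\,\frac{\sigma^2\zeta_\Sigma t_0}{\lmin(\Sigma)^2}\cdot\frac{s\log d}N .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

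This contains [JSSH, Theorem~7]. That theorem has the same form, with
unspecified universal constants and probability $1-c_7d^{-c_8}$, but it
requires
\begin{equation}\label{eq:gamJ}
\gamma\le\frac{c_5(1-\rho)}{\lmax(\Sigma)(d+\log m)+\lmin(\Sigma)\,dm(\log m+1)} .
\end{equation}
For $c_5=1/8$, \eqref{eq:gamJ} implies \eqref{eq:gam}.

\section{Distributed Gradient Descent Algorithm}\label{sec:alg}

In our notation, the algorithm of JSSH with stepsize $\beta>0$ and radius $R$
is
\begin{equation}\label{eq:alg}
\bT^{t+1}=\argmin_{\Omega(\bT)\le R}\Big\{\langle\nabla L_\gamma(\bT^t),\bT\rangle
+\frac1{2\beta}|\bT-\bT^t|^2+\frac\lambda m\|\bT\|_1\Big\}.
\end{equation}
The minimization splits into one problem per agent, involving only its own data
and its neighbors' iterates. The starting point $\bT^0\in\real^{md}$ need not
be feasible. We write $\eta_0\triangleq\eta(\bT^0)$.

\subsection{Quadratic growth and one-step progress}

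We track the squared distance to $\hT$ in excess of a fixed tolerance:
\[
\Phi(\bT)\triangleq\mu_\av|\bT-\hT|^2-16s\tau(r+\eg)^2,\qquad
\mu_\av\triangleq\frac\mu8-8s\tau\in\Big[\frac\mu{16},\frac\mu8\Big].
\]
The first lemma bounds $\Phi$ by the gap. The second shows that a step reduces
the squared distance by a multiple of the gap.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{as:rsc} and \eqref{eq:tune}, every $\bT$ satisfies
$\Phi(\bT)\le\frac34\eta(\bT)+2\tau\eta(\bT)^2/\lambda^2$. If
$\Omega(\bT-\hT)\le\lambda/(8\tau)$, then also $\Phi(\bT)\le\frac78\eta(\bT)$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $\Omega(\hT)\le R$ and $\beta\ell\le2-\omega$ with $\omega\in(0,1]$, then for
all $t\ge0$,
\[
|\bT^{t+1}-\hT|^2+2\omega\beta\,\eta(\bT^{t+1})\le|\bT^t-\hT|^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:conv} for both lemmas.\end{proof}

\subsection{Linear convergence to statistical precision}

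\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:rsc} and \eqref{eq:tune} hold. Suppose that
$\beta\ell\le2-\omega$ with $\omega\in(0,1]$, and that
\begin{equation}\label{eq:R}
\|\theta^*\|_1+\frac{20\lambda s}\mu\le R\le\frac\lambda{16\tau}.
\end{equation}
Then for all $t\ge0$,
\begin{equation}\label{eq:conv}
\mu_\av|\bT^t-\hT|^2\le16s\tau(r+\eg)^2
+e^{-2\omega\beta\mu_\av t}\Big(\frac34\eta_0+\frac{2\tau\eta_0^2}{\lambda^2}\Big).
\end{equation}
The last bracket is at most $\eta_0^2/\alpha^2$ whenever
$0<\alpha^2\le\min\{R\lambda/4,\eta_0\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

The two convergence theorems of JSSH follow by substitution. The hypotheses
below are those of [JSSH, Theorem~10], where $1824$ is the value that their
proof assigns to the unspecified constant.

\begin{corollary}\label{cor:det}
Let \eqref{eq:rsc} hold with $\mu\ge1824s\tau>0$. Put
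$M\triangleq\max_i\|z_i\|_\infty$ and $\es^2\triangleq36r^2+r_0^2/1976$.
Suppose that $\beta=1/\ell$, $\eta_0\ge4s\tau\es^2$,
$\lambda\ge\max\{2\|z_\av\|_\infty,64\tau\|\theta^*\|_1\}$, and
\begin{gather}
\frac{1-\rho}\gamma\ge2L_{\max}+\Big(\frac\mu2-16s\tau\Big)
\Big(1+\frac{128d}s\Big(\frac M\lambda+2\sqrt m\Big)^2\Big),\label{eq:gam10}\\
\max\Big\{\frac{56\lambda s}{\mu-32s\tau},\,2\|\theta^*\|_1\Big\}\le R\le\frac\lambda{32\tau},
\qquad
4s\tau\es^2\le\alpha^2\le\min\Big\{\frac{R\lambda}4,\eta_0\Big\}.\label{eq:R10}
\end{gather}
Both ranges in \eqref{eq:R10} are nonempty. With
$K\triangleq\big(L_{\max}+(1+\rho)/\gamma\big)/\mu_\av$,
\[
\frac1m\sum_{i=1}^m\|\theta_i^t-\hat\theta_i\|^2
\le\frac{s\tau\es^2+\alpha^2}{\mu_\av}
\qquad\text{for all }t\ge K\log\frac{2\eta_0}{\alpha^2}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The bound in [JSSH, Theorem~10] has the additional term
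$4\tau\alpha^4/(\mu_\av\lambda^2)$, and it is asserted for
\[
t\ge\big\lceil\log_2\log_2(R\lambda/\alpha^2)\big\rceil(1+K\log2)
+K\log(\eta_0/\alpha^2).
\]
The ceiling is at least $1$ because $R\lambda/\alpha^2\ge4$. Hence
Corollary~\ref{cor:det} implies that theorem.

\begin{corollary}\label{cor:gauss}
Let Assumption~\ref{as:gauss}, \eqref{eq:Nlam} and \eqref{eq:gam} hold. Let $R$
satisfy \eqref{eq:R} with the values \eqref{eq:mutau}, and let
$\beta\le\gamma/(1-\lmin(W))$. With probability at least $1-5/d$,
\begin{equation}\label{eq:gaussconv}
\frac1m\sum_{i=1}^m\|\theta_i^t-\hat\theta_i\|^2\le\frac{16}{\lmin(\Sigma)}
\Big[\alpha^2+12800\,\chi\Big(r^2+\frac{\lambda^2s}{\lmin(\Sigma)^2}\Big)\Big]
\end{equation}
for all $0<\alpha^2\le\min\{R\lambda/4,\eta_0\}$ and all
$t\ge\dfrac{32}{\beta\lmin(\Sigma)}\log\dfrac{\eta_0}{\alpha^2}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

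\begin{remark}\label{rem:13}
Corollary~\ref{cor:gauss} implies [JSSH, Theorem~13], as checked in
Appendix~\ref{app:cor}. The statement of that theorem leaves two normalizations
implicit.
\begin{itemize}
\item[\bf(i)] It requires $R\ge2s$ in place of $R\ge2\|\theta^*\|_1$, and its
proof sets $\|\theta^*\|_1=s$. We read it with $\|\theta^*\|_1\le s$. With no
bound on $\theta^*$, the feasible set could be arbitrarily far from $\hT$.
\item[\bf(ii)] Its stepsize is given by $1/\beta=c_{13}d/n+(1-\lmin(W))/\gamma$,
where $c_{13}d/n$ stands for $L_{\max}$. We read $c_{13}$ in the units of
$\Sigma$, that is, $0\le c_{13}\le C\lmax(\Sigma)$ with $C$ universal.
Otherwise, scaling the data towards zero would stall the iterates without
changing the asserted iteration count.
\end{itemize}
Corollary~\ref{cor:gauss} itself needs neither normalization.
\end{remark}

Take $\lambda$ and $\gamma$ equal to their bounds in
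\eqref{eq:Nlam}--\eqref{eq:gam}, and $\beta=\gamma/2$. Then
\eqref{eq:gaussconv} holds after
\[
\frac{64}{1-\rho}\Big(8\kappa_\Sigma(d+\log m)+\frac{3dm}s\Big)\log\frac{\eta_0}{\alpha^2}
\]
rounds of communication. In [JSSH, Corollary~14], the factor in front of the
logarithms is of order $\kappa_\Sigma\,dm(\log m+1)/(1-\rho)$. Apart from
$\alpha^2$, the tolerance in \eqref{eq:gaussconv} is of order
$(s\log d/N)^2$.

\section{Concluding Remarks}

Once the consensus penalty dominates the local curvature and the local noise,
Problem~\eqref{eq:problem} can be analyzed as a single LASSO problem in the
norms $|\cdot|$ and $\Omega$. The proof of Lemma~\ref{lem:growth} uses only
\eqref{eq:gap}, \eqref{eq:I} and \eqref{eq:II}, so the removal of epochs is not
specific to networks. We have not optimized the numerical constants, and the
number of communication rounds remains linear in $d$.

\appendix
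\section*{Appendix}

\section{Proof of Proposition~\ref{prop:two} and Theorem~\ref{thm:det}}\label{app:det}

\noindent{\bf $\bullet$ Step 1: Proof of \eqref{eq:I}.}
Apply $\|a+b\|^2\ge\frac23\|a\|^2-2\|b\|^2$ in \eqref{eq:Q}, with $a=X_iu_\av$
and $b=X_i(u_i-u_\av)$. This gives
\begin{equation}\label{eq:young}
Q(\bu)\ge\frac2{3N}\|\bX u_\av\|^2+(A-2L_{\max})|\bu_\perp|^2 .
\end{equation}
Now use \eqref{eq:rsc}, $A-2L_{\max}\ge\mu$ and \eqref{eq:norms}.

\smallskip\noindent{\bf $\bullet$ Step 2: Proof of \eqref{eq:II}.}
By convexity of the norm, and because $\theta^*$ vanishes outside $\cS$,
\[
\frac1m\sum_i\|\theta^*+u_i\|_1\ge\|\theta^*+u_\av\|_1
\ge\|\theta^*\|_1+\|u_\av\|_1-2\|(u_\av)_\cS\|_1 .
\]
Also
$\langle\bz,\bu\rangle=z_\av^\top u_\av+\langle\bz,\bu_\perp\rangle
\le\frac\lambda2\|u_\av\|_1+|\bz||\bu_\perp|$. Expanding $L_\gamma$ at $\bT^*$,
we obtain
\begin{equation}\label{eq:basic}
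G(\bT^*+\bu)-G(\bT^*)\ge\tfrac12Q(\bu)+\tfrac\lambda2\|u_\av\|_1
-2\lambda\|(u_\av)_\cS\|_1-|\bz||\bu_\perp| .
\end{equation}
By \eqref{eq:norms}, the right side is at least
$\frac12Q(\bu)+\frac\lambda2\Omega(\bu)-2\lambda\sqrt s\,|\bu|-B|\bu_\perp|$.
Finally, by \eqref{eq:Q},
\[
B|\bu_\perp|\le\tfrac14A|\bu_\perp|^2+B^2/A\le\tfrac14Q(\bu)+2\lambda\sqrt s\,\eg .
\]

\smallskip\noindent{\bf $\bullet$ Step 3: Proof of Theorem~\ref{thm:det}.}
By \eqref{eq:gap}, $G(\hT)-G(\bT^*)\le-\frac12Q(\hnu)$. So \eqref{eq:II} at
$\bu=\hnu$ gives
\begin{equation}\label{eq:hat}
3Q(\hnu)+2\lambda\Omega(\hnu)\le8\lambda\sqrt s\,(r+\eg).
\end{equation}
In particular
$\tau\Omega(\hnu)^2\le16s\tau(r+\eg)^2\le\frac\mu4(r^2+\eg^2)$. Insert this and
\eqref{eq:hat} into \eqref{eq:I}, and divide by $\mu$:
\[
r^2+\frac{2\lambda}\mu\Omega(\hnu)\le8r_0(r+\eg)+\tfrac14(r^2+\eg^2).
\]
Since $8r_0r\le\frac12r^2+32r_0^2$ and $\eg\le r_0/2$, it follows that
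$\frac14r^2+\frac{2\lambda}\mu\Omega(\hnu)\le37r_0^2$. This contains both
bounds.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We use two facts. The first is Gordon's inequality
\citep[Corollary~1.2]{Gordon} combined with Gaussian concentration; see
\citet[Proposition~3.3]{Tropp}. Let $Z\in\real^{N\times d}$ and $g\in\real^d$
have independent standard normal entries, let $T$ be a nonempty closed subset
of the unit sphere, and let $x>0$. Then
\begin{equation}\label{eq:gordon}
\mathbb P\Big(\min_{v\in T}\|Zv\|<\sqrt{N-1}-\mathbb E\max_{v\in T}g^\top v-x\Big)
\le e^{-x^2/2}.
\end{equation}
The second is that $Y\sim\mathcal N(0,\Gamma)$, in any dimension, satisfies
\begin{equation}\label{eq:tail}
\mathbb P\big(\|Y\|^2>2\tr\Gamma+4x\|\Gamma\|\big)\le e^{-x}.
\end{equation}
Indeed, scale so that $\|\Gamma\|=1$. Then
$\mathbb Ee^{\|Y\|^2/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\tr\Gamma/2}$, and
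Markov's inequality applies. For $x\ge1$, the threshold in \eqref{eq:tail} is
at most $6x\,\mathbb E\|Y\|^2$.

With the values \eqref{eq:mutau}, the condition on $N$ says exactly that
$\mu\ge128s\tau$. It also gives $N\ge51200\log d$, since
$\zeta_\Sigma\ge\lmin(\Sigma)$.

\smallskip\noindent{\bf $\bullet$ Step 1: The pooled design.}
For \eqref{eq:rsc} it suffices, by homogeneity, to show that
$\|\bX v\|^2\ge N/2$ whenever $\|\Sigma^{1/2}v\|=1$ and $\tau\|v\|_1^2\le1$.
Let $T$ be the set of the corresponding vectors $\Sigma^{1/2}v$, which we may
assume nonempty, and write $\bX=Z\Sigma^{1/2}$. Then
\[
\mathbb E\max_{v\in T}g^\top v\le\tau^{-1/2}\,\mathbb E\|\Sigma^{1/2}g\|_\infty
\le\sqrt{2\zeta_\Sigma\log(2d)/\tau}\le\sqrt N/10 .
\]
Take $x=\sqrt N/10$ in \eqref{eq:gordon}. As
$\sqrt{N-1}-\sqrt N/5\ge\sqrt{N/2}$, condition \eqref{eq:rsc} fails with
probability at most $e^{-N/200}\le1/d$.

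\smallskip\noindent{\bf $\bullet$ Step 2: The local designs.}
Apply \eqref{eq:tail} to the vector of entries of each $X_i/\sqrt n$, with
$x=\log(md)$. Outside an event of probability at most $1/d$,
\[
L_{\max}\le\max_i\|X_i\|_F^2/n\le\lmax(\Sigma)\big(2d+4\log(md)\big)
\le4\lmax(\Sigma)(d+\log m).
\]

\smallskip\noindent{\bf $\bullet$ Step 3: The noise.}
By \eqref{eq:tail} with $x=N/4$, we have $\|\bw\|^2\le3\sigma^2N$ outside an
event of probability at most $1/d$. Condition on such a $\bw$. Then $\bz$ is a
centered Gaussian vector, each coordinate of $z_\av$ has variance at most
$\varsigma^2\triangleq3\sigma^2\zeta_\Sigma/N$, and
$\mathbb E|\bz|^2=m\|\bw\|^2\tr\Sigma/N^2\le dm\,\varsigma^2$. Apply
\eqref{eq:tail} to these $d$ coordinates and to $\bz/\sqrt m$, with
$x=t_0\log d\ge1$. Since $6x\varsigma^2\le\lambda^2/4$, we get
\[
\|z_\av\|_\infty\le\lambda/2\qquad\text{and}\qquad|\bz|\le\lambda\sqrt{dm}/2
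\]
outside an event of conditional probability at most $(d+1)d^{-2}\le2/d$.

\smallskip
The failure probabilities sum to at most $5/d$. On the remaining event
$B^2\le\frac94\lambda^2dm$, so \eqref{eq:gam} and Step~2 give \eqref{eq:tune}.
Theorem~\ref{thm:det} then gives the error bound.\hfill$\square$

\section{Proof of Lemmas~\ref{lem:growth} and~\ref{lem:step} and of Theorem~\ref{thm:conv}}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:growth}}

Write $\bD=\bT-\hT$, $\eta=\eta(\bT)$ and $b=4\sqrt s\,(r+\eg)$. By
\eqref{eq:hat}, $\Omega(\hnu)\le b$. Since $G(\bT)-G(\bT^*)\le\eta$ and
$|\bT-\bT^*|\le|\bD|+r$, inequality \eqref{eq:II} gives
$\Omega(\bT-\bT^*)\le2\eta/\lambda+4\sqrt s\,|\bD|+b$. Hence
\[
\Omega(\bD)\le p+4\sqrt s\,|\bD|+2b,\qquad
p\triangleq\min\{2\eta/\lambda,\ \Omega(\bD)\};
\]
this is the triangle inequality if $p=2\eta/\lambda$, and is trivial otherwise.
Thus $\Omega(\bD)^2\le4p^2+64s|\bD|^2+8b^2$. By \eqref{eq:I} and
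\eqref{eq:gap}, $\mu|\bD|^2\le6\eta+\tau\Omega(\bD)^2$. Combine the two and
divide by $8$:
\[
\Phi(\bT)=\mu_\av|\bD|^2-\tau b^2\le\tfrac34\eta+\tfrac\tau2p^2 .
\]
The first claim follows from $p^2\le(2\eta/\lambda)^2$, and the second from
$p^2\le(2\eta/\lambda)\,\Omega(\bD)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\bD=\bT^t-\hT$, $\bD^+=\bT^{t+1}-\hT$ and $\eta^+=\eta(\bT^{t+1})$. The
optimality condition of \eqref{eq:alg}, tested at the feasible point $\hT$,
reads
\[
\langle\nabla L_\gamma(\bT^t),\bD^+\rangle
+\frac\lambda m\big(\|\bT^{t+1}\|_1-\|\hT\|_1\big)
\le\frac1\beta\langle\bD-\bD^+,\bD^+\rangle .
\]
As $\nabla L_\gamma(\bT^t)=\nabla L_\gamma(\hT)+H\bD$, the left side equals
$\eta^+-\frac12Q(\bD^+)+\langle\bD,H\bD^+\rangle$. Therefore
\begin{align*}
2\beta\eta^+-\beta Q(\bD^+)+2|\bD^+|^2
&\le2\langle\bD,(I-\beta H)\bD^+\rangle\\
&\le|\bD|^2+|(I-\beta H)\bD^+|^2
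\le|\bD|^2+|\bD^+|^2-\omega\beta Q(\bD^+).
\end{align*}
The last step uses $(I-\beta H)^2\preceq I-\omega\beta H$, which holds because
$0\preceq\beta H\preceq(2-\omega)I$. It remains to note that
$(1-\omega)Q(\bD^+)\le2(1-\omega)\eta^+$, by \eqref{eq:gap}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}

Theorem~\ref{thm:det} and \eqref{eq:R} give $\Omega(\hT)\le R$. Hence
$\Omega(\bT^{t+1}-\hT)\le2R\le\lambda/(8\tau)$ for all $t\ge0$. Put
$q=\omega\beta\mu_\av$. By Lemmas~\ref{lem:growth} and~\ref{lem:step},
\[
\big(1+\tfrac{16}7q\big)\Phi(\bT^{t+1})
\le\Phi(\bT^{t+1})+2q\,\eta(\bT^{t+1})\le\Phi(\bT^t).
\]
Iterate, and bound $\Phi(\bT^0)$ by the first part of Lemma~\ref{lem:growth}:
\[
\Phi(\bT^t)\le\big(1+\tfrac{16}7q\big)^{-t}
\big(\tfrac34\eta_0+2\tau\eta_0^2/\lambda^2\big).
\]
Now $q\le1/8$, because $\omega\beta\ell\le\omega(2-\omega)\le1$ and
$\ell\ge A\ge\mu$. On $[0,1/8]$ we have $e^{2q}\le1+\frac{16}7q$, by convexity
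and $e^{1/4}<9/7$. This proves \eqref{eq:conv}. The last assertion follows from
$\eta_0\le\eta_0^2/\alpha^2$ and
$2\tau/\lambda^2\le1/(8R\lambda)\le1/(32\alpha^2)$.\hfill$\square$

\section{Proof of Corollaries~\ref{cor:det} and~\ref{cor:gauss}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:det}}

We have $|\bz|\le\sqrt d\,M$ and $128(\mu/2-16s\tau)\ge62\mu$. So
\eqref{eq:gam10} gives $A\ge2L_{\max}+62\mu B^2/(\lambda^2s)$. Thus
\eqref{eq:tune} holds and $\eg\le r_0/124$. Also \eqref{eq:R10} implies
\eqref{eq:R}, so Theorem~\ref{thm:conv} applies with $\omega=1$. Since
\[
16(r+\eg)^2\le64r^2+\tfrac{64}3\eg^2\le64r^2+r_0^2/720\le3\es^2,
\]
the first term of \eqref{eq:conv} is at most $s\tau\es^2+\alpha^2/2$. Since
$\beta\mu_\av\ge1/K$, the second is at most
$(\alpha^2/(2\eta_0))^2\,\eta_0^2/\alpha^2=\alpha^2/4$ for the stated $t$.

The range of $R$ is nonempty because $\mu-32s\tau\ge56\cdot32s\tau$ and
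$\lambda\ge64\tau\|\theta^*\|_1$. For the range of $\alpha^2$,
Theorem~\ref{thm:det} gives $\es^2\le5401r_0^2$, so that
$4s\tau\es^2\le12\lambda^2s/\mu\le R\lambda/4$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gauss}}

Work on the event of Theorem~\ref{thm:gauss}. Since $1-\lmin(W)\ge1-\rho$, we
have $\beta\ell\le1+L_{\max}/A\le3/2$. So Theorem~\ref{thm:conv} applies with
$\omega=1/2$. The first term of \eqref{eq:conv} is at most
$32s\tau(r^2+r_0^2)=12800\chi(r^2+r_0^2)$. As $\mu_\av\ge\mu/16$, the second is
at most $\alpha^2$ for the stated $t$. Divide by $\mu_\av$.\hfill$\square$

\subsection{The constants of [JSSH, Theorem~13]}

That theorem assumes \eqref{eq:gamJ} with a constant $c_{12}$, the stepsize of
Remark~\ref{rem:13}, and
\begin{gather*}
\lmin(\Sigma)\ge c_{10}\chi,\qquad
\lambda\ge c_{11}\max\Big\{\sigma\sqrt{\zeta_\Sigma t_0\log d/N},\,\chi\Big\},\qquad
\eta_0\ge c_{15}\chi r_0^2,\\
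\max\Big\{\frac{56\lambda s}{\lmin(\Sigma)-c_{14}\chi},2s\Big\}\le R\le\frac{\lambda s}{c_{14}\chi},
\qquad
c_{17}\chi(r^2+r_0^2)\le\alpha^2\le\min\Big\{\frac{R\lambda}4,\eta_0\Big\}.
\end{gather*}
It asserts that both ranges are nonempty. It also asserts
\eqref{eq:gaussconv}, up to a universal factor and with an extra term in
$\alpha^4$, for
\[
t\ge c_{18}\Big[\Big\lceil\log_2\log_2\frac{R\lambda}{\alpha^2}\Big\rceil
+\log\frac{\eta_0}{\alpha^2}\Big]
\Big(\kappa_\Sigma(d+\log m)+\frac{1+\rho}{\lmin(\Sigma)\gamma}\Big).
\]
Take $c_{10}=1824\cdot400$, $c_{11}=25600$, $c_{12}=1/8$, $c_{14}=12800$,
$c_{15}=151$ and $c_{17}=1$. Then \eqref{eq:Nlam} and \eqref{eq:gam} hold, and
$c_{14}\chi=32s\tau$, $\mu\ge1824s\tau$, $\lambda\ge64s\tau$. So the range of
$R$ is nonempty as above, and it lies in \eqref{eq:R} because
$\|\theta^*\|_1\le s$. By Theorem~\ref{thm:det}, the lower limit of $\alpha^2$
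is at most $151\chi r_0^2\le\min\{R\lambda/4,\eta_0\}$. Finally
$1/\beta\le C\lmax(\Sigma)d+(1+\rho)/\gamma$, so Corollary~\ref{cor:gauss}
gives the assertion with $c_{18}=32\max\{C,1\}$.

\section{Proof of the intermediate bound [JSSH, Theorem~6]}\label{app:RE}

This appendix is not used elsewhere. JSSH also state a deterministic bound
under their in-network restricted eigenvalue condition, in place of
Assumption~\ref{as:rsc} and \eqref{eq:tune}. Let $D\triangleq\sqrt d\,(M+\lambda)$
and
\[
h(\bu)\triangleq\big(2D|\bu_\perp|-A|\bu_\perp|^2\big)/\lambda
\le h_{\max}\triangleq D^2/(\lambda A),\qquad
k(\bu)\triangleq3\|(u_\av)_\cS\|_1-\|(u_\av)_{\cS^c}\|_1 .
\]
The condition is that, for some $\delta,\xi>0$,
\begin{equation}\label{eq:RE}
\tfrac12Q(\bu)\ge\delta\|u_\av\|^2-\xi h(\bu)^2
\qquad\text{whenever }k(\bu)+h(\bu)\ge0 .
\end{equation}
Assume also $\lambda\ge2\|z_\av\|_\infty$ and $A\ge2L_{\max}+\delta/2$. We show
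that
\begin{equation}\label{eq:thm6}
r^2\le\frac{9\lambda^2s}{\delta^2}+\frac{2\xi h_{\max}^2}\delta+\frac{2D^2}{\delta A}.
\end{equation}
Their bound is \eqref{eq:thm6} with the smaller quantity
$A-2L_{\max}-\delta/2$ in place of $A$ in the last term.

Inequalities \eqref{eq:young} and \eqref{eq:basic} remain valid under these
hypotheses. Let $Q,h,k$ denote the values at $\hnu$. By \eqref{eq:basic} and
\eqref{eq:gap}, $2Q\le\lambda k+2D|\hnu_\perp|$. Since $Q\ge A|\hnu_\perp|^2$,
\[
0\le Q\le\lambda(k+h)\le3\lambda\sqrt s\,r+D^2/A .
\]
If $h\ge0$, apply \eqref{eq:RE} to $\hnu$. If $h<0$, then $k\ge0$; apply
\eqref{eq:RE} to $1_m\otimes\hat\nu_\av$ and use \eqref{eq:young}. In both cases
$\delta\|\hat\nu_\av\|^2\le\frac34Q+\xi h_{\max}^2$. Next, \eqref{eq:RE} at
$1_m\otimes e_j$, for a coordinate vector $e_j$ with $j\in\cS$, gives
$2\delta\le L_{\max}$. So $A\ge4\delta$ and $\delta|\hnu_\perp|^2\le Q/4$.
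Adding the two bounds,
\[
\delta r^2\le Q+\xi h_{\max}^2
\le\frac\delta2r^2+\frac{9\lambda^2s}{2\delta}+\frac{D^2}A+\xi h_{\max}^2,
\]
which is \eqref{eq:thm6}.\hfill$\square$

\end{document}
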